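\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Int}{\mathcal I}
\newcommand{\cc}{\mathfrak c}
\newcommand{\leb}{\mathcal L^1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ugamma}{\underline\gamma}
\DeclareMathOperator{\Tilt}{Tilt}
\DeclareMathOperator{\dist}{dist}

\subjclass[2020]{53C17, 49K30, 28A75}
\keywords{Length minimizers, Carnot groups, excess, Lusin property}

\begin{document}

\title[Geodesics with no curvature]{Carnot--Carath\'eodory geodesics with no
curvature on a set of almost full measure}
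\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that length minimizers in Carnot--Carath\'eodory spaces need not be twice
differentiable almost everywhere, even in the approximate sense. For every
$\alpha\in(0,1)$ there is a Carnot group, of large rank and step, with length
minimizers whose tilt excess has exactly the order $\varrho^\alpha$ at scale
$\varrho$ on a set of times of almost full measure. In fact every H\"older function
agrees, outside a set of arbitrarily small measure, with a linear image of the
control of a length minimizer in some Carnot group. Together with an estimate of
Lokutsievskiy and Zelikin, this characterizes the functions that can be so
represented.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_r$ be smooth, pointwise independent vector fields on a connected
manifold $M$, and assume that their iterated brackets span every tangent space. A
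Lipschitz curve $\gamma$ is \emph{horizontal} if $\dot\gamma=\sum_iu_iX_i(\gamma)$
a.e. The function $u=(u_1,\dots,u_r)$ is its \emph{control}, and
$L(\gamma):=\int|u|$ is its length. Minimizing the length between two points gives
a distance $d$, and $(M,d)$ is a \emph{Carnot--Carath\'eodory space}. A horizontal
curve that realizes the distance between its end-points is a \emph{length
minimizer}. In a Carnot group, $u$ is the derivative of the horizontal projection
$\ugamma$ of $\gamma$ to $\R^r$.

Length minimizers need not be smooth. The first example is due to Chitour, Jean,
Monti, Rifford, Sacchelli, Sigalotti and Socionovo \cite{C+}, and interior
singularities were found in \cite{RSS}. Cavallucci, Le Donne and Nicolussi Golo
\cite{CLN} obtained controls with any prescribed H\"older exponent at an isolated
singular time. A discontinuous control was found by Wang and Zelenko, and a point of
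non-differentiability has been announced; see \cite[Section 1]{LL} for both.

Some regularity nevertheless holds in general. Minimizers have no corners
\cite{HL16}, and Monti, Pigati and Vittone \cite{MPV} proved that at every interior
time one of their blow-ups is a line; see also \cite{HL23}. Lokutsievskiy and
Zelikin \cite{LZ} showed that the control is H\"older continuous in the $L^2$ sense,
with an exponent depending on the step. Le Donne and Lokutsievskiy \cite{LL}
improved that exponent. For analytic data, Sussmann \cite{Su} proved analyticity on
an open dense set of times. The question whether this set has full measure is
recalled in \cite{MPV}.

The authors of \cite{MPV} present their theorem as the first stage of a regularity
theory modelled on De Giorgi's, ending with a harmonic approximation. Such a theory
would give a rate of decay for the \emph{tilt excess}
\[
 \Tilt(\gamma;I):=\min_{v\in\R^r}\Big(\frac1{\leb(I)}\int_I|u(t)-v|^2\,dt\Big)^{1/2}.
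\]
The examples above exclude a universal rate at \emph{every} time. One may still hope
for a universal rate at \emph{almost every} time, and for the existence of curvature
almost everywhere. For integral varifolds with locally bounded first variation, for
instance, second order rectifiability holds regardless of the size of the singular
set \cite{Me}. Our first result shows that both hopes fail.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is a Carnot group $G$ with the following property.
For every $\eps>0$ there exist a length minimizer $\gamma:[0,1]\to G$, parametrized
by arclength and with $\alpha$-H\"older control $u$, a compact set
$K\subseteq[0,1]$ with $\leb(K)\ge1-\eps$, and $c>0$ such that
\begin{equation}\label{eq:snow}
 |u(t)-u(t')|\ge c\,|t-t'|^\alpha\qquad\text{for all }t,t'\in K.
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item at every density point $t$ of $K$ the control is not approximately
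differentiable, and $\varrho^{-\alpha}\Tilt(\gamma;[t-\varrho,t+\varrho])$ stays
between two positive constants as $\varrho\downarrow0$;
\item a curve of class $C^{1,\alpha'}$ with $\alpha'>\alpha$ can agree with $\gamma$
only on a negligible part of $K$.
\end{enumerate}
\end{theorem}

Thus the open dense set in Sussmann's theorem can have arbitrarily small measure.
Theorem \ref{thm:main} says more than this: a curve with a large singular set could
still agree with a smooth curve on most of it, and here no regularity is gained by
passing to any subset of $K$ of positive measure.

Theorem \ref{thm:main} follows from our second result, which is of Lusin type.

\begin{theorem}\label{thm:lusin}
For every $\alpha\in(0,1)$ and $k\ge1$ there is a free Carnot group $G$, of some
rank $r$, with the following property. For every $\alpha$-H\"older function
$f:[0,1]\to\R^k$ and every $\eps>0$ there exist a length minimizer
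$\gamma:[0,1]\to G$, parametrized by arclength and with $\alpha$-H\"older control
$u$, a linear map $\Pi:\R^r\to\R^k$, and a compact set $K\subseteq[0,1]$ with
$\leb(K)\ge1-\eps$, such that
\[
 \Pi u(t)=f(t)\quad\text{and}\quad\Pi\ugamma(t)=\int_0^tf
 \qquad\text{for all }t\in K.
\]
\end{theorem}

For example, $f$ can be a typical Brownian path. The estimate of \cite{LZ} provides
a converse, and we obtain a complete description of the controls of minimizers up to
linear maps and sets of small measure.

\begin{corollary}\label{cor:iff}
For a measurable function $f:[0,1]\to\R^k$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps>0$, outside a set of measure at most $\eps$, $f$ agrees with a
H\"older function of some positive exponent.
\item For every $\eps>0$, outside a set of measure at most $\eps$, $f$ agrees with a
linear image of the control of a length minimizer, parametrized by arclength, in
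some Carnot--Carath\'eodory space.
\end{enumerate}
\end{corollary}

Our groups have very large rank and step, and we make no claim about small ranks or
steps. By \cite{LZ}, the step must tend to infinity as $\alpha\downarrow0$. The
excess used in \cite{MPV} measures the distance of the control from a hyperplane
rather than from a constant; Remark \ref{rem:exc} compares the two.

Let us describe the proof. In Section \ref{sec:crit} we show that, in a free group of
high step, every short competitor of a curve lying in an algebraic set $Z$ stays
extremely close to $Z$ at most times. Minimality then reduces to an inequality for
finite chains of points of $Z$, in which a superlinear error is allowed at each
step.

The main task is to find a single $Z$ that serves for all $f$. This is done in
Section \ref{sec:dev}. One function on $Z$, the \emph{memory}, has zero derivative
on the Cantor set $K$, and yet its digits record the current time, position and
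velocity. The memory can change only while certain auxiliary coordinates, the
\emph{registers}, are nonzero; on our curves this happens in the gaps of $K$. The
equations of $Z$ force active registers to run an iterated function system, which
checks the memory against the true position. A competitor must update the memory in
order to reach the prescribed end-point, and so it cannot take shortcuts. Section
\ref{sec:chain} makes this quantitative, and the curves are built in Section
\ref{sec:proofs}.

Several ingredients have earlier sources. Integrals of squared constraints are used
to prove minimality in \cite{LS,C+}. Squares of iterated primitives, with repeated
integration by parts, are used in \cite{CLN}, which is the work closest to Section
\ref{sec:crit}. Differential equations are encoded in free groups of high step, for
abnormal curves, in \cite{Ha}. The memory is a variant of Whitney's function
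\cite{Wh}, and the way we compute lengths comes from Pythagorean hodographs
\cite{FS}.

\section{Chains, algebraic constraints and a minimality criterion}\label{sec:crit}

In this section we prove Theorem \ref{thm:crit}, which turns an approximate
inequality on an algebraic set into exact minimality.

Let $\F_{r,s}$ be the free Carnot group of rank $r$ and step $s$, in exponential
coordinates, and let $\pi:\F_{r,s}\to\R^r$ be the horizontal projection. A
\emph{path} is a Lipschitz curve in $\R^r$ starting from $0$. It has a unique
horizontal lift to $\F_{r,s}$ starting from the identity $0$. An \emph{observable}
is a finite linear combination of iterated integrals of the path, constants
included, evaluated up to the current time.

We use the following standard facts, see \cite[Chapter 7]{FV}. Observables form an
algebra. Iterated integrals of order at most $s$ are polynomial functions of the
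lift to $\F_{r,s}$, and every polynomial function of the lift is an observable. Each
observable is uniformly bounded and uniformly Lipschitz along unit speed paths of
length at most $1$.

We call $t$ and $\eta$ the first two coordinates of $\R^r$. If $w$ is an observable,
so is its primitive $\Int w:=\int w\,dt$. For $v\in\R^r$ we let
\[
 D(v):=\max\{\langle v',v\rangle:\ |v'|=1,\ v'_t\ge2/3\}-v_t-v_\eta .
\]
This function has the following elementary properties.
\begin{enumerate}[label=(D\arabic*)]
\item $D$ is Lipschitz, positively homogeneous and subadditive.
\item $D(v)$ does not increase if some coordinates other than $v_t,v_\eta$ are set
to zero, because $D$ is convex and even in each of them.
\item If $v=(1,|W|^2/2,W)$ with $|W|\le1$, then $|v|=v_t+v_\eta$ and $D(v)=0$.
\item If $|v|=1$, then $D(v)+v_t+v_\eta$ is at most $1$. It is at most $1-1/72$ if
also $v_t\le1/2$.
\end{enumerate}

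\begin{definition}
A horizontal curve $\gamma:[0,T]\to\F_{r,s}$ is \emph{tight} if $\gamma(0)=0$ and
its control is a.e.\ of the form in (D3). A \emph{chain} is a finite sequence
$p_0,\dots,p_M$ in $\F_{r,s}$ whose \emph{steps} $\delta_i:=t(p_{i+1})-t(p_i)$ are
positive and satisfy $d(p_i,p_{i+1})\le5\delta_i$.
\end{definition}

The length of a tight curve is the final value of $t+\eta$, and it is at most
$3T/2$.

\begin{theorem}\label{thm:crit}
Let $Z\subseteq\F_{r,s}$ be a real algebraic set, and let $\kappa\in(0,1)$ and
$C_*>0$. There exist $s_*\ge s$ and $T_*>0$ with the following property. Let
$\gamma:[0,T]\to Z$ be a tight curve with $T\le T_*$, and assume that every chain in
$Z$ from $\gamma(0)$ to $\gamma(T)$ satisfies
\begin{equation}\label{eq:chain}
 \sum_iD\big(\pi(p_{i+1})-\pi(p_i)\big)\ge-C_*\sum_i\delta_i^{1+\kappa}.
\end{equation}
Then the lift of $\ugamma$ to $\F_{r,s_*}$ is a length minimizer.
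\end{theorem}

Given a unit speed path $\xi:[0,\ell]\to\R^r$, with parameter $\sigma$, we let
$S:=\{\sigma:\dot t(\sigma)<1/2\}$. A point $\sigma_0$ is \emph{$\lambda$-good} if
$\leb(S\cap I)\le\lambda\leb(I)$ for every interval $I\subseteq[0,\ell]$ containing
$\sigma_0$. For $\sigma<\sigma'$ we have
\begin{equation}\label{eq:mono}
 t(\sigma')-t(\sigma)\ge\tfrac12(\sigma'-\sigma)-\tfrac32\leb(S\cap[\sigma,\sigma']).
\end{equation}
If $\lambda\le1/6$ and one of $\sigma,\sigma'$ is $\lambda$-good, this gives
\begin{equation}\label{eq:good}
 t(\sigma')-t(\sigma)\ge(\sigma'-\sigma)/4 .
\end{equation}

\begin{lemma}\label{lem:pen}
Let $P$ be an observable, let $\theta\in(0,1)$, and let $H\ge1$ be an integer. There
exist $C,\lambda_0>0$ and a finite family $\mathcal F$ of observables such that:
\begin{enumerate}[label=(\roman*)]
\item the members of $\mathcal F$ vanish along every path along which $P$ vanishes;
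\item if $0<\lambda\le\lambda_0$ and $\lambda^{1/\theta}\le\ell\le1$, and the members
of $\mathcal F$ vanish at the final time of a unit speed path
$\xi:[0,\ell]\to\R^r$, then $|P|\le C\lambda^H$ at every $\lambda$-good point of
$\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $J:=12H$ and $a:=1/\theta+2H$. Choose integers
$m_{J-1}\ge12H$ and $m_{j-1}\ge6(1+2a)m_j$ for $1\le j<J$. We define
\[
 w_J:=P,\qquad w_{j-1}:=\Int^{m_{j-1}}(w_j^2)\quad(1\le j\le J).
\]
The family $\mathcal F$ consists of $\Int(w_0^2)$ and of all $\Int^i(w_j^2)$ with
$1\le j\le J$ and $1\le i\le m_{j-1}$. Property (i) is clear.

Let $\sigma_0$ be $\lambda$-good, and put $t_0:=t(\sigma_0)$ and
$\varrho_j:=\ell\lambda^{j/6}\ge\lambda^a$. Let $I_j$ and $I_j'$ be the sets of
points of $[0,\ell]$ within distance $\varrho_j$ and $12\varrho_j$ of $\sigma_0$,
respectively. Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported
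in $(-3,3)$, and let $\chi_j(t):=\chi((t-t_0)/\varrho_j)$. By \eqref{eq:good},
$\chi_j$ and its derivatives vanish at $t(\sigma)$ when $\sigma\notin I_j'$. We prove
by induction that
\begin{align}
 \Big|\int_0^\ell w_j^2\,\chi_j(t)\,\dot t\,d\sigma\Big|
   &\le C\varrho_j\lambda^{m_{j-1}/6}&&(0\le j\le J),\label{eq:a}\\
 \max_{I_j}|w_j|&\le C\varrho_j^{m_j}\lambda^{m_j/3}&&(0\le j<J).\label{eq:b}
\end{align}
For $j=0$ the right-hand side of \eqref{eq:a} is read as zero. This case holds
because $\chi_0(t(\sigma))\equiv1$ and $\Int(w_0^2)\in\mathcal F$.

Assume \eqref{eq:b} for $j-1$, and let $m:=m_{j-1}$. We integrate by parts $m$ times
in \eqref{eq:a}. The boundary terms vanish by the choice of $\mathcal F$, and we are
left with $\pm\int w_{j-1}\chi_j^{(m)}(t)\dot t\,d\sigma$. Since
$I_j'\subseteq I_{j-1}$ for small $\lambda$, its modulus is at most
$C\varrho_j(\varrho_{j-1}/\varrho_j)^m\lambda^{m/3}$. This is \eqref{eq:a} for $j$.

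\medskip
\emph{Step 2.} We show that \eqref{eq:a} implies \eqref{eq:b} for the same $j<J$,
and we omit the index $j$. The function $w$ is an $m$-fold primitive of a bounded
function. Hence for each $\sigma_1$ there is a Taylor polynomial $Q_{\sigma_1}$ of
degree less than $m$ such that
\begin{equation}\label{eq:tay}
 |w(\sigma)-Q_{\sigma_1}(t(\sigma))|\le C|\sigma-\sigma_1|^m .
\end{equation}
Let $\bar w:=\max_I|w|$. The interval $t(I)$ contains $t_0$ and has length at least
$\varrho/4$. By \eqref{eq:tay} at $\sigma_0$ and the equivalence of norms on
polynomials, $|w|\le C(\bar w+\varrho^m)$ on $I'=:[\sigma_-,\sigma_+]$. Moreover, for
$\sigma,\sigma'\in I'$, \eqref{eq:mono} gives
\begin{equation}\label{eq:fold}
\begin{gathered}
 |\sigma-\sigma'|\le2|t(\sigma)-t(\sigma')|+C\lambda\varrho,\\
 t(\sigma_-)-C\lambda\varrho\le t(\sigma)\le t(\sigma_+)+C\lambda\varrho .
\end{gathered}
\end{equation}
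For $\tau\in t(I')$, let $\tilde w(\tau)$ be the value of $w$ at the first
$\sigma\in I'$ with $t(\sigma)=\tau$. This is a bounded Borel function, and
$|w-\tilde w(t)|\le C(\lambda\varrho)^m$ on $I'$ by \eqref{eq:tay} and
\eqref{eq:fold}. Since $\lambda^{m_{j-1}/6}\le\lambda^m\varrho^{2m}$, from
\eqref{eq:a} we obtain
\[
 \int_{t(\sigma_-)}^{t(\sigma_+)}\tilde w^2\chi_j\,d\tau
 =\int_{I'}\tilde w(t)^2\chi_j(t)\,\dot t\,d\sigma
 \le C\varrho(\lambda\varrho)^m(\bar w+\varrho^m).
\]
Take $\sigma_1\in I$ with $|w(\sigma_1)|=\bar w$. By \eqref{eq:fold} there is an
interval $U\subseteq[t(\sigma_-),t(\sigma_+)]$ of length $\lambda\varrho$ within
distance $C\lambda\varrho$ of $t(\sigma_1)$. On $U$ we have $\chi_j=1$ and
$|\tilde w-Q_{\sigma_1}|\le C(\lambda\varrho)^m$. Therefore
\[
 \bar w^2=Q_{\sigma_1}(t(\sigma_1))^2\le\frac C{\lambda\varrho}\int_UQ_{\sigma_1}^2
 \le C\lambda^{m-1}\varrho^m(\bar w+\varrho^m).
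\]
Thus $\bar w\le C\varrho^m\lambda^{(m-1)/2}$, which implies \eqref{eq:b} because
$m\ge3$.

\medskip
\emph{Step 3.} On $I_J'$ we have $|P^2-P(\sigma_0)^2|\le C\varrho_J$, while
$\int\chi_J(t)\dot t\,d\sigma\ge\varrho_J/4$. Hence \eqref{eq:a} for $j=J$ gives
$P(\sigma_0)^2\le C(\varrho_J+\lambda^{m_{J-1}/6})\le C\lambda^{2H}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Write $Z=\{P=0\}$ for a polynomial $P$; we may assume $0\in Z$. The distance $d$ is
locally H\"older with respect to the Euclidean one. By the \L ojasiewicz inequality
\cite[Section 2.6]{BCR}, there is thus $c_1>0$ such that
$d(p,Z)\le C|P(p)|^{c_1}$ on the unit ball. Fix $\theta>0$ so small that
$1+\kappa':=(1-\theta)(1+\kappa)>1$, and then $H$ with $c_1\theta H>6/\kappa$. Let
$\mathcal F$ be given by Lemma \ref{lem:pen}, and let $s_*\ge s$ bound the orders of
the iterated integrals occurring in $\mathcal F$.

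Let $\xi:[0,\ell]\to\R^r$ be a unit speed path with $\ell\le L(\gamma)$, and suppose
that the lifts of $\xi$ and $\ugamma$ to $\F_{r,s_*}$ have the same final point.
Then $T\le\ell\le3T/2$, and the members of $\mathcal F$ vanish at the final time of
$\xi$. We claim that
\begin{equation}\label{eq:claim}
 \int_0^\ell D(\dot\xi)\,d\sigma\ge-Cb^{1+\kappa'}
 \qquad\text{whenever }\leb(S)<b\le2T .
\end{equation}
Granting this, we let $b\downarrow\leb(S)$ and use (D4) to get
\[
 \ell-L(\gamma)\ge\tfrac1{72}\leb(S)-C\leb(S)^{1+\kappa'}\ge0
\]
if $T_*$ is small, which proves the theorem.

If $\ell\le8b^{1-\theta}$, then \eqref{eq:claim} follows from (D1) and from
\eqref{eq:chain} for the chain $\gamma(0),\gamma(T)$. Otherwise, let
$\lambda:=b^\theta$ and $\zeta:=b^{2/\kappa}$. By the Hardy--Littlewood maximal
inequality, the points that are not $\lambda$-good form a set of measure at most
$2b^{1-\theta}<\ell/4$. Take a maximal $\zeta$-separated set of $\lambda$-good points
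of $[\zeta,\ell-\zeta]$, which is not empty. Adding $0$ and $\ell$, we get a
partition $0=\sigma_0<\dots<\sigma_M=\ell$ with $M\le1/\zeta$. By maximality, at
least half of each interval of the partition longer than $4\zeta$ consists of points
that are not good. Hence
\[
 \sum_i(\sigma_{i+1}-\sigma_i)^{1+\kappa}
 \le(4\zeta)^\kappa+(4b^{1-\theta})^{1+\kappa}\le Cb^{1+\kappa'}.
\]
By Lemma \ref{lem:pen} and the choice of $H$, the lift of $\xi$ to $\F_{r,s}$ at
time $\sigma_i$ is within distance $\zeta^3$ of a point $p_i\in Z$. We take
$p_0=\gamma(0)$ and $p_M=\gamma(T)$. By \eqref{eq:good}, these points form a chain
with $\delta_i\le2(\sigma_{i+1}-\sigma_i)$. Now (D1) and \eqref{eq:chain} give
\[
 \int_0^\ell D(\dot\xi)\,d\sigma
 \ge\sum_iD\big(\pi(p_{i+1})-\pi(p_i)\big)-C\zeta^2\ge-Cb^{1+\kappa'}.\qedhere
\]
\end{proof}

\section{Memory and checking devices}\label{sec:dev}

In this section we construct the set $Z$. We fix $k\ge1$, a rational
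$\alpha\in(0,1)$, and a rational $\beta>1$ with
\begin{equation}\label{eq:beta}
 \beta^8\le1+\alpha .
\end{equation}
All objects in this section, and all constants $C,c>0$ here and in Section
\ref{sec:chain}, depend only on these data.

We begin with the memory. A \emph{jet} is a triple
$z=(t,X,V)\in\R\times\R^{k+1}\times\R^{k+1}$. For two jets we let
\[
 d_\alpha(z,z'):=|t'-t|+|V'-V|^{1/\alpha}+|X'-X-(t'-t)V|^{1/(1+\alpha)} .
\]
This function is symmetric and satisfies the triangle inequality up to
multiplicative constants. Each jet $\omega=(t_\omega,X_\omega,V_\omega)$ defines an
affine bijection
\[
 \psi_\omega(t,X,V):=\big(t_\omega+\tfrac t2,\
 X_\omega+\tfrac t2V_\omega+2^{-1-\alpha}X,\ V_\omega+2^{-\alpha}V\big),
\]
which maps $0$ to $\omega$ and multiplies $d_\alpha$ exactly by $1/2$.

Let $\mathbb B$ be the closed Euclidean unit ball in the space of jets. By
compactness there is a finite set $\Omega\subset\mathbb B$ of \emph{digits},
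containing $0$, such that the interiors of the sets $\psi_\omega(\mathbb B)$,
$\omega\in\Omega$, cover $\mathbb B$. Fix $l_0\ge1$ such that every subset of
$\mathbb B$ of $d_\alpha$-diameter at most $2^{1-l_0}$ lies in one of these sets,
and lies in $\psi_0(\mathbb B)$ if it contains $0$. Number the digits by a bijection
$\iota:\Omega\to\{0,\dots,\#\Omega-1\}$ with $\iota(0)=0$. Choose an integer $N$ with
\[
 2N+6\le2N\beta,\qquad2^{2N}\ge4\,\#\Omega,\qquad\text{and let }\mu:=2N\beta^4 .
\]
The maps
\[
 \varphi_\omega(z,h):=\big(\psi_\omega(z),\ \iota(\omega)+2^{-\mu}h\big),
 \qquad\omega\in\Omega,\ h\in\R,
\]
are strict contractions for the norm $2|t|+|X|+|V|+|h|$. Let $E$ be their attractor
\cite{Hu}, that is, the compact set of all points
\[
 [\omega_0,\omega_1,\dots]:=\lim_{l\to\infty}
 \varphi_{\omega_0}\circ\dots\circ\varphi_{\omega_l}(0).
\]
It satisfies $\varphi_\omega(E)\subseteq E$. When $T\le2^{-l_0}$ is a power of $2$, we
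also let
\[
 K_T:=\big\{t\in[0,T]:\ |t-j2^{-l}|\ge2^{-\beta l}
 \text{ for all $j,l\in\mathbb N$ with }0<j2^{-l}<T\big\}.
\]
This compact set contains $0$ and $T$, and
\begin{equation}\label{eq:meas}
 \leb([0,T]\setminus K_T)\le\sum_{2^{-l}<T}T2^l\cdot2^{1-\beta l}\le CT^\beta .
\end{equation}

\begin{lemma}\label{lem:mem}
\begin{enumerate}[label=(\roman*)]
\item If $(z,h),(z',h')\in E$, then $d_\alpha(z,z')\le C|h-h'|^{1/\mu}$.
\item Let $z:[0,T]\to\mathbb B$ satisfy $z(0)=0$ and
$d_\alpha(z(t),z(t'))\le2|t-t'|$. Then there is $h^*:[0,T]\to\R$ with $h^*(0)=0$ and
$(z(t),h^*(t))\in E$ for all $t$, such that
\[
 |h^*(t)-h^*(t')|\le C|t-t'|^{2N\beta^3}\qquad\text{for }t\in K_T,\ t'\in[0,T].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The last coordinate of $[\omega_0,\omega_1,\dots]$ is
$\sum_l\iota(\omega_l)2^{-\mu l}$. If two sequences of digits first differ at the
index $l$, then $|h-h'|\ge2^{-\mu l}/2$ and $d_\alpha(z,z')\le C2^{-l}$.

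(ii) Extend $z$ to $[0,2^{-l_0}]$ by the constant $z(T)$. We assign a digit
$\omega_I$ to each closed dyadic subinterval $I$ of $[0,2^{-l_0}]$ so that
\[
 z(I)\subseteq\psi_{\omega_{I_0}}\circ\dots\circ\psi_{\omega_{I_l}}(\mathbb B),
\]
where $[0,2^{-l_0}]=I_0\supset\dots\supset I_l=I$ are the dyadic intervals containing
$I$. This is possible by induction. Indeed, the preimage of $z(I)$ under the
composition of the first $l$ maps lies in $\mathbb B$ and has $d_\alpha$-diameter at
most $2^{1-l_0}$. We take $\omega_I=0$ whenever $0\in I$.

For $t\in[0,T]$, choose successive dyadic intervals $I_0\supset I_1\supset\cdots$ that
contain $t$ and meet $(0,T)$. Then $[\omega_{I_0},\omega_{I_1},\dots]$ has the form
$(z(t),h^*(t))$, and this defines $h^*$. Let $t\in K_T$ and $|t-t'|<2^{-\beta l}$,
with $l\ge l_0$. No multiple of $2^{-l}$ in $(0,T)$ belongs to the closed segment
from $t$ to $t'$. So the two points have the same interval of length $2^{-l}$, and
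$|h^*(t)-h^*(t')|\le C2^{-\mu l}$. As $h^*$ is bounded and $\mu/\beta=2N\beta^3$,
the estimate follows.
\end{proof}

Next we describe the data carried by the registers. Choose an integer $m>N$ so large
that, with $n:=m+5/2$,
\begin{equation}\label{eq:m}
 m+1-n/\beta\ge2N+2 .
\end{equation}
For an interval $I=(\tau,\tau')\subseteq[-1,1]$ we let
\[
 \vartheta_I(t):=\frac{(t-\tau)(\tau'-t)}{\tau'-\tau},\qquad
 A_I:=\max\{\vartheta_I,0\}^n .
\]
On $I$, the function $\vartheta_I$ is $1$-Lipschitz and lies between
$\frac12\dist(\cdot,\partial I)$ and $\dist(\cdot,\partial I)$. The bump $A_I$ is of
class $C^{m+2}$ on $\R$. For $j\le m+2$ we have
\begin{equation}\label{eq:bump}
 |A_I^{(j)}|\le C\vartheta_I^{\,n-j}\quad\text{on }I,
\end{equation}
and $(A_I^{(j)})^2$ is a polynomial of degree at most $4n$ on $I$.

\begin{definition}[Cells]\label{def:cell}
A \emph{cell} $\cc$ consists of:
\begin{itemize}
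\item a \emph{scale} $\varrho\in(0,1]$ and \emph{knots}
$\tau_0<\tau_1<\tau_2<\tau_3$ in $[-1,1]$; we write $J_\cc:=[\tau_1,\tau_2]$,
$I_\cc^-:=(\tau_0,\tau_2)$ and $I_\cc^+:=(\tau_1,\tau_3)$;
\item polynomials $X_\cc=(\eta_\cc,x_\cc):\R\to\R\times\R^k$ and $h_\cc:\R\to\R$ of
degree at most $4n+1$, recorded by their coefficients in the variable
$(t-\tau_1)/(\tau_2-\tau_1)$;
\item two points $w$ and $e=(z_e,h_e)$ of a fixed closed ball containing $E$.
\end{itemize}
We require that, for all $t,t'\in J_\cc$:
\begin{enumerate}[label=(C\arabic*)]
\item $\varrho^\beta/2\le\tau_{i+1}-\tau_i\le2\varrho^\beta$ for $i=0,1,2$;
\item $|X_\cc'(t)-X_\cc'(t')|\le|t-t'|^\alpha$ and
\[
 2\eta_\cc'(t)=|x_\cc'(t)|^2+2A_{I_\cc^-}^{(m+1)}(t)^2+2A_{I_\cc^+}^{(m+1)}(t)^2\le1;
\]
\item $d_\alpha\big(z_e,(t,X_\cc(t),X_\cc'(t))\big)\le\varrho$ and
$|h_\cc(t)-h_e|\le\varrho^{2N}$.
\end{enumerate}
A cell $\hat\cc$, whose entries we mark by hats, \emph{follows} $\cc$ if:
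\begin{enumerate}[label=(F\arabic*)]
\item $\hat\tau_i=\tau_{i+1}$ for $i=0,1,2$, and $X_\cc,X_{\hat\cc}$ have the same
value and derivative at $\tau_2$;
\item $|\hat\varrho-\varrho|\le(\tau_2-\tau_1)/100$;
\item $\hat w=\varphi_\omega(w)$ for some $\omega\in\Omega$, and
$\hat e\in\{e,\hat w\}$.
\end{enumerate}
\end{definition}

These rules perform the check. Along a long sequence of cells, (F3) drives $w$
towards $E$. By (C3) the time coordinate of $e$ must stay close to the current time,
so $e$ has to be replaced by $w$ at regular intervals. Hence $e$ is close to $E$,
and by (C3) so is the pair formed by the jet and the memory.

Let $\Sigma$ be the closure of the set of triples $(b,\cc^-,\cc^+)$ such that
$b\in[-1,1]$ and $\cc^+$ follows $\cc^-$. It is bounded by (C3). It is semialgebraic
by the Tarski--Seidenberg theorem, since $\alpha$ and $\beta$ are rational. A closed
semialgebraic set is a finite union of sets of the form
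$\{g_1\ge0,\dots,g_l\ge0\}$, with polynomial $g_j$ \cite[Section 2.7]{BCR}. Writing
each $g_j$ as the square of a new variable, we see that $\Sigma$ is a projection of
a compact algebraic set. After rescaling and adding one more variable, we obtain an
algebraic subset $\mathcal A$ of the unit sphere of some $\R^\nu$ and a linear map
\[
 a\mapsto\big(b(a),\cc^-(a),\cc^+(a)\big)
\]
on $\R^\nu$ that sends $\mathcal A$ onto $\Sigma$. The points of $\mathcal A$ are
\emph{labels}. We let $I_a:=I^+_{\cc^-(a)}=I^-_{\cc^+(a)}$. Taking the closure only
adds triples whose knots all coincide. Thus, if $I_a\ne\emptyset$, then $\cc^\pm(a)$
are cells and $\cc^+(a)$ follows $\cc^-(a)$.

We now take $r:=2+k+2(1+\nu)$, with coordinates $(t,\eta,x,y^0,y^1)$ on $\R^r$, where
$x\in\R^k$ and $y^i\in\R\times\R^\nu$. We write $X:=(\eta,x)$. The two
\emph{registers} and the \emph{memory} are the observables
\begin{gather*}
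 Y_j^i=(A_j^i,B_j^i):=\Int^{m-j}y^i\in\R\times\R^\nu\qquad(i=0,1,\ 0\le j\le m),\\
 h:=\Int\Big(\sum_{i=0,1}A^i_{m-N}\,b(B^i_{m-N})\Big).
\end{gather*}
Fix $s$ so that all of them are polynomial functions on $\F_{r,s}$. Register $i$ is
\emph{on} at a point if $A_0^i\ne0$ there. In this case its \emph{label} is
$B_0^i/A_0^i$.

\begin{definition}
$Z$ is the set of points of $\F_{r,s}$ such that $|B_0^i|=|A_0^i|$ for $i=0,1$, and
such that the following hold whenever register $i$ is on, with label $a$.
\begin{enumerate}[label=(Z\arabic*)]
\item We have $a\in\mathcal A$ and $t\in I_a$. For some $\varsigma\in\{-1,1\}$ and
all $j\le m$, we have $Y^i_j=\varsigma A_{I_a}^{(j)}(t)\,(1,a)$.
\item For at least one choice of the sign $\pm$, the cell $\cc:=\cc^\pm(a)$ satisfies
\[
 X=X_\cc(t),\qquad h=h_\cc(t),\qquad(A_0^{1-i})^2=\vartheta_{I_\cc^\pm}(t)^{2n},
\]
and $\cc^\mp(\tilde a)=\cc$ if register $1-i$ is on with label $\tilde a$.
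\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:alg}
$Z$ is a real algebraic set.
\end{lemma}

\begin{proof}
Omit the index $i$, assume $A_0\ne0$ and $a\in\mathcal A$, and let $\tau\le\tau'$ be
the knots bounding $I_a$. We claim that (Z1) is equivalent to the system
\begin{gather*}
 (t-\tau)(\tau'-t)\big((n-1)A_1^2-nA_0A_2\big)=2n^2A_0^2,\\
 (\tau'-\tau)^{2n}A_0^2=\big((t-\tau)(\tau'-t)\big)^{2n},\qquad Y_j=R_jY_0\quad(j\le m).
\end{gather*}
Here $R_j$ is the rational function of $(t,\tau,\tau')$ that equals
$A_I^{(j)}/A_I$ on $I=(\tau,\tau')$. Its denominator is a power of
$(t-\tau)(\tau'-t)$.

Condition (Z1) implies the system; for the first equation, differentiate
$\log A_I$ twice. Conversely, the first equation gives $(t-\tau)(\tau'-t)\ne0$. The
second one then gives $\tau<\tau'$ and, as $2n$ is odd, $\tau<t<\tau'$ and
$|A_0|=A_I(t)$. The claim follows.

Once (Z1) holds, the differences of knots that occur as denominators in (Z2) are
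nonzero. The last requirement of (Z2) reads $\cc^\mp(B_0^{1-i})=A_0^{1-i}\cc$. So
after clearing denominators, and using that finite unions and intersections of
algebraic sets are algebraic, we find an algebraic set $Z_i$ that describes (Z1) and
(Z2) on $\{A_0^i\ne0\}$. The set $Z$ is the intersection, over $i=0,1$, of
$Z_i\cup\{A_0^i=0\}$ and $\{|B_0^i|^2=(A_0^i)^2\}$.
\end{proof}

\begin{remark}\label{rem:cell}
A point $p\in Z$ is \emph{active} if some register is on. In (Z2) we have $t\in I_a$
and $\vartheta_{I_\cc^\pm}(t)\ge0$, so $t\in J_\cc$. If both registers are on, then
$t$ is interior to $J_\cc$, and both select the same cell. If only one is on, we fix
a sign for which (Z2) holds. In this way each active point has a cell $\cc(p)$,
whose entries we denote by $\varrho(p),\tau_i(p),w(p),e(p)$.

The \emph{depth} of register $i$ is $|A_0^i|^{1/n}$. At an active point the two
depths are $\vartheta_{I^-_{\cc(p)}}(t)$ and $\vartheta_{I^+_{\cc(p)}}(t)$. By (C1),
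the larger one lies between $\varrho(p)^\beta/8$ and $\varrho(p)^\beta$.
\end{remark}

\section{The estimate along chains}\label{sec:chain}

In this section we prove \eqref{eq:chain} for the set $Z$.

\begin{definition}
A point $p\in Z$ is \emph{anchored at scale $R\ge0$} if there are
$(z,\bar h)\in E$ and $v\in\R^k$ with $|v|\le1$ such that, with $V:=(|v|^2/2,v)$,
\[
 d_\alpha\big(z,(t(p),X(p),V)\big)\le R,\qquad|h(p)-\bar h|\le R^{2N}.
\]
\end{definition}

\begin{proposition}\label{prop:chain}
There exist $C_*,T_1>0$ with the following property. Let $p_0,\dots,p_M$ be a chain
in $Z$ with $T:=t(p_M)-t(p_0)\le T_1$. Assume that $p_0$ and $p_M$ are anchored at
scale $0$ and that all $Y_j^i$ vanish at these two points. Then \eqref{eq:chain}
holds with $\kappa=\beta-1$.
\end{proposition}

We fix such a chain, write $t_i:=t(p_i)$, and decrease $T_1$ when needed. Along
horizontal curves we have $dY_j^i=Y_{j+1}^i\,dt$ for $j<m$, and $Y_m^i=y^i$ is
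$1$-Lipschitz. Hence any two points $p,q$ of the chain satisfy
\begin{equation}\label{eq:jet}
 \Big|Y_0^i(q)-\sum_{j=0}^mY_j^i(p)\frac{(t(q)-t(p))^j}{j!}\Big|
 \le C|t(q)-t(p)|^{m+1}.
\end{equation}
Our first lemma is used where the memory hardly changes, and the second where a
register is deep compared with the step.

\begin{lemma}\label{lem:bridge}
Let $p,q$ be anchored at scale $R\le1$, with $t(p)<t(q)$ and
$|h(p)-h(q)|\le R^{2N}$. Then $D(\pi(q)-\pi(p))\ge-CR^{\beta^4}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mem}(i), the jets of the two points of $E$ are at
$d_\alpha$-distance at most $CR^{2N/\mu}=CR^{1/\beta^4}$. If $V$ is the vector
associated with $p$, it follows from \eqref{eq:beta} that
\[
 |X(q)-X(p)-(t(q)-t(p))V|\le CR^{(1+\alpha)/\beta^4}\le CR^{\beta^4}.
\]
We discard the coordinates $y^0,y^1$ by (D2), and conclude by (D1) and (D3).
\end{proof}

\begin{lemma}\label{lem:step}
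Let $p,q$ be consecutive points of the chain, in either order, and let
$\delta:=|t(q)-t(p)|$. Assume that some register has depth at least
$\delta^{1/\beta}$ at $p$. Then:
\begin{enumerate}[label=(\roman*)]
\item every such register is on at $q$, with the same sign $\varsigma$, and its
labels at $p$ and $q$ differ by at most $C\delta^{2N+2}$;
\item if $t(p)<t(q)$, then $D(\pi(q)-\pi(p))\ge-C\delta^{1+\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a$ be the label at $p$. By \eqref{eq:jet}, (Z1) and Taylor's formula for
$A_{I_a}$,
\[
 Y_0(q)=\varsigma A_{I_a}(t(q))\,(1,a)+O(\delta^{m+1}).
\]
Moreover $A_{I_a}(t(q))\ge(\delta^{1/\beta}-\delta)^n\ge c\delta^{n/\beta}$. The claim
follows from \eqref{eq:m}.

(ii) Let $t:=t(p)$ and $\cc:=\cc(p)$, and let $a,a'$ be the labels at $p,q$ of a
register as in (i). The polynomials $X_{\cc^\pm(a)}$ join into a function $X_a$ on
$\overline{I_a}$, with bounded $C^{1,\alpha}$ norm. The time $t(q)$ lies in
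$J_{\cc(q)}$, and $\cc(q)$ is one of the two cells of $a'$. Let $t'$ be the time with
the same normalized variable in the corresponding cell of $a$. By (i), both
$t'-t(q)$ and $X_a(t')-X(q)$ are $O(\delta^2)$. Hence
\[
 X(q)-X(p)=\delta X_\cc'(t)+O(\delta^{1+\alpha}).
\]
By scaling, $A_I^{(m)}$ depends in a uniformly Lipschitz way on the end-points of
$I$. So, for each register of depth at least $\delta^{1/\beta}$ at $p$, (Z1) and (i)
give
\[
 y(q)-y(p)=\delta\,\varsigma A_{I_a}^{(m+1)}(t)\,(1,a)+O(\delta^2),
 \qquad|(1,a)|^2=2 .
\]
If the other register has smaller depth, we discard its coordinates by (D2). Its
term in (C2) is $O(\delta^{3/\beta})=O(\delta)$ by \eqref{eq:bump}. By (C2), the
remaining vector is $\delta(1,|W|^2/2,W)+O(\delta^{1+\alpha})$ for some $W$ with
$|W|\le1$. We conclude by (D1) and (D3).
\end{proof}

To measure the size of the steps near a given time we use the $1$-Lipschitz function
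\[
 g(t):=\max_i\,\max\big\{\delta_i^{1/\beta^3}-\dist(t,[t_i,t_{i+1}]),\,0\big\}.
\]
Its $i$-th term is supported in an interval of length at most
$3\delta_i^{1/\beta^3}$, so
\begin{equation}\label{eq:g}
 \int_\R g^{\beta^4-1}\,dt\le3\sum_i\delta_i^\beta .
\end{equation}
A point $p$ of the chain is \emph{reliable} if it is active and
$\varrho(p)\ge g(t(p))$. The next lemma shows that the check works at such points.

\begin{lemma}\label{lem:check}
Let $p$ be reliable and let $\varrho:=\varrho(p)$.
\begin{enumerate}[label=(\roman*)]
\item Every point $q$ of the chain with $|t(q)-t(p)|\le5\varrho$ is active, and
$\varrho/2\le\varrho(q)\le2\varrho$. Each step $\delta$ adjacent to $q$ is at most
$\varrho/10$, and some register has depth at least $\delta^{1/\beta}$ at $q$.
\item The point $p$ is anchored at scale $C\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t:=t(p)$ and $U:=[t-5\varrho,t+5\varrho]$. Every step whose time interval
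meets $U$ satisfies $\delta^{1/\beta^3}\le6\varrho$ and $\delta\le T_1$. For small
$T_1$ it follows that
\begin{equation}\label{eq:small}
 \delta\le\varrho/10,\qquad\delta^{1/\beta}\le(\varrho/2)^\beta/8 .
\end{equation}

Consider consecutive points $q,q'$ with times $t(q)<t(q')$ in $U$, and suppose that
one of them is active with scale at least $\varrho/2$. By Remark \ref{rem:cell},
\eqref{eq:small} and Lemma \ref{lem:step}(i), some register is on at both points,
with labels $a,a'$ such that $|a-a'|\le C\delta^{2N+2}$. We cannot have
$\cc(q)=\cc^+(a)$ and $\cc(q')=\cc^-(a')$, because this would give
$\delta=t(q')-t(q)\le C\delta^{2N+2}$. Thus, up to errors $O(\delta^{2N+2})$ in the
entries, either $\cc(q')$ equals $\cc(q)$ or it follows $\cc(q)$. In the second case
we call the step an \emph{advance}. In both cases, by (F1) and (F2),
\[
 |\varrho(q')-\varrho(q)|\le\frac{\tau_1(q')-\tau_1(q)}{100}+C\delta^{2N+2}.
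\]
We now move away from $p$, one point at a time and in either direction, and sum
these inequalities. Since $0\le t(q)-\tau_1(q)\le2\varrho(q)$, each new point $q$
with $t(q)\in U$ is active and satisfies
\[
 |\varrho(q)-\varrho|\le\frac{7\varrho+2\varrho(q)}{100}+CT_1\varrho .
\]
This gives $\varrho/2\le\varrho(q)\le2\varrho$, so the induction continues and (i)
holds.

(ii) The points $p_0$ and $p_M$ are not active. Hence $U\subset(t_0,t_M)$ and
$\varrho\le T_1$. The errors in the entries of the cells, summed over $U$, are
$O(\varrho^{2N+2})$.

There is a point $q_0$ of the chain with $t(q_0)\in[t-4\varrho,t-7\varrho/2]$. By
(C3), the time coordinate of $e(q_0)$ is at most $t-3\varrho/2$, while that of $e(p)$
is at least $t-\varrho$. So some advance between $q_0$ and $p$ uses the alternative
$\hat e=\hat w$ in (F3). Let $q$ be the point reached by the last such advance. Then
$e(p)=w(q)+O(\varrho^{2N+2})$.

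During the times $[t-5\varrho,t-4\varrho]$ the knot $\tau_1$ increases by at least
$\varrho/2$. By (C1) this takes at least $c\varrho^{1-\beta}$ advances. Up to the
errors above, each advance multiplies the distance of $w$ from $E$, in our norm, by
at most a fixed factor less than $1$. The other steps leave it unchanged. Therefore
\[
 \dist(e(p),E)\le C\exp(-c\varrho^{1-\beta})+C\varrho^{2N+2}\le C\varrho^{2N+2}.
\]
Finally, let $v:=x_{\cc(p)}'(t)$. By (C2) and \eqref{eq:bump} we have $|v|\le1$ and
$X_{\cc(p)}'(t)=(|v|^2/2,v)+O(\varrho^3)$. The claim now follows from (C3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
We join consecutive points of the chain by length minimizers, obtaining a horizontal
curve of length at most $5T$.

\medskip
\emph{Step 1.} Suppose that $\max g\ge T$, that is,
$\max_i\delta_i\ge T^{\beta^3}$. All $Y^i_j$ vanish at $p_0$, so
$|Y^i_{m-N}|\le CT^{N+1}$ along the curve and
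$|h(p_M)-h(p_0)|\le CT^{2N+3}\le T^{2N}$. By (D1) and Lemma \ref{lem:bridge}, the
left-hand side of \eqref{eq:chain} is at least
$-CT^{\beta^4}\ge-C\max_i\delta_i^\beta$. We may therefore assume $\max g<T$.

\medskip
\emph{Step 2.} Mark $p_0$, $p_M$ and all reliable points. Let $p,q$ be two
successive marked points, and put $U:=[t(p),t(q)]$ and $\ell:=t(q)-t(p)$. Suppose
that one of them is reliable with scale at least $\ell$. By Lemmas
\ref{lem:check}(i) and \ref{lem:step}(ii), each step $\delta_i$ between $p$ and $q$
then contributes at least $-C\delta_i^{1+\alpha}\ge-C\delta_i^\beta$.

In the remaining case we shall prove that
\begin{equation}\label{eq:stretch}
 D(\pi(q)-\pi(p))\ge-C\int_Ug^{\beta^4-1}\,dt .
\end{equation}
By (D1) and \eqref{eq:g}, summing over the successive marked points then gives the
proposition.

\medskip
\emph{Step 3.} Let $\Gamma:=\max_Ug<T$. We have $\Gamma\le2\ell$. Indeed, if neither
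$p$ nor $q$ is reliable, then $\ell=T$. Otherwise $g\le\ell$ at an end-point of $U$,
and $g$ is $1$-Lipschitz.

If $p$ is reliable, the step after it is at most $\varrho(p)/10<\ell$. So the next
point $p'$ is not marked, and Lemma \ref{lem:check}(i) gives
$\varrho(p)\le2\varrho(p')<2g(t(p'))\le2\Gamma$. The same argument applies to $q$.
Hence $p$ and $q$ are anchored at scale $C\Gamma$. Also, all active points of the
chain from $p$ to $q$ have scale at most $2\Gamma$. By Remark \ref{rem:cell} and the
identity $|B_0^i|=|A_0^i|$, we get $|Y_0^i|\le C\Gamma^{m+1}$ at all points of the
chain from $p$ to $q$, active or not.

The steps between $p$ and $q$ are at most
$\Gamma^{\beta^3}\le T_1^{\beta^3-1}\Gamma$, and $\ell\ge\Gamma/2$. So within time
distance $\Gamma$ of any of these points we can find $m+1$ of them whose times are
$c\Gamma$-separated. By \eqref{eq:jet} and Lagrange interpolation,
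\[
 |Y_j^i|\le C\Gamma^{m+1-j}\qquad(0\le j\le m)
\]
at all points of the chain from $p$ to $q$. By descending induction on $j$, the same
bounds hold along the minimizers joining them. The definition of $h$ now gives
$|h(q)-h(p)|\le C\Gamma^{2N+2}$, and Lemma \ref{lem:bridge} yields
$D(\pi(q)-\pi(p))\ge-C\Gamma^{\beta^4}$. Since $g\ge\Gamma/2$ on a subinterval of $U$
of length $\Gamma/2$, we obtain \eqref{eq:stretch}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We first prove Theorem \ref{thm:lusin}, by constructing a suitable tight curve in
$Z$. The other two results then follow quickly.

\begin{proof}[Proof of Theorem \ref{thm:lusin}]
Call $\bar\alpha$ the exponent in the statement, and construct $Z$ with a rational
$\alpha\in(0,\bar\alpha]$. Let $s_*$ be given by Theorem \ref{thm:crit} for $Z$, for
$\kappa=\beta-1$ and for the constant $C_*$ of Proposition \ref{prop:chain}. The
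group $G:=\F_{r,s_*}$ depends only on $k$ and $\bar\alpha$.

Extend $f$ to $[0,2]$ by the constant $f(1)$. Let $T$ be a small power of $2$,
depending on $f$ and $\eps$, and put
\[
 F(\sigma):=T^2\int_0^{\sigma/T}(f-f(0)),\qquad0\le\sigma\le2T .
\]
We write $[\,\cdot\,]$ for the $\bar\alpha$-H\"older seminorm, which on $[0,T]$
dominates the $\alpha$-H\"older one. The notation $o(\cdot)$ refers to $T\to0$. We
have $F(0)=F'(0)=0$ and $\|F'\|_\infty+[F']=o(1)$.

\medskip
\emph{Step 1: the knots.} Let $\varrho(t):=\dist(t,K_T)/100$. A \emph{gap} is a
component of $[0,T]\setminus K_T$. The map $t\mapsto t+\varrho(t)^\beta$ is an
increasing homeomorphism of each gap, with no fixed point. In each gap we choose an
orbit $(\tau_j)_{j\in\mathbb Z}$; it tends to the end-points of the gap as
$j\to\pm\infty$. We put $\varrho_j:=\varrho(\tau_j)$ and
$I_j:=(\tau_{j-1},\tau_{j+1})$. On each gap we define
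\[
 \Theta:=\sum_j\big(A_{I_j}^{(m+1)}\big)^2,\qquad
 \Xi:=\sum_j\big(A_{I_j}^{(m-N)}\big)^2,
\]
and we let $\Theta=\Xi=0$ on $K_T$. By \eqref{eq:bump}, $\Theta\le C\varrho^3$ and
$\Xi\le C\varrho^{2N+5}$, and $\Theta$ has Lipschitz constant $o(1)$.

\medskip
\emph{Step 2: the coordinates $x$ and $\eta$.} For a function $\Phi$ of class
$C^{1,\bar\alpha}$ on $[0,T]$, let $\mathcal H\Phi$ be equal to $\Phi$ on $K_T$. On each
$[\tau_j,\tau_{j+1}]$, let it be the cubic polynomial that agrees with $\Phi$ to
first order at both ends. On such an interval, of length $\ell$, we have
\[
 |(\mathcal H\Phi)'-\Phi'|\le C[\Phi']\ell^{\bar\alpha},\qquad
 |(\mathcal H\Phi)''|\le C[\Phi']\ell^{\bar\alpha-1}.
\]
Hence $\mathcal H\Phi$ is of class $C^1$, its derivative equals $\Phi'$ on $K_T$ and
at the knots, and $[(\mathcal H\Phi)']\le C[\Phi']$. The operator $\mathcal H$ is
linear, and $\|(\mathcal H\Phi)'\|_\infty\le C\|\Phi'\|_\infty$.

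Consider the compact convex subset of $C^1([0,T])$ formed by the functions $\Lambda$
with $\Lambda(0)=0$, $1\le\Lambda'\le2$ and $[\Lambda']\le1$. For such a $\Lambda$, let
\[
 x:=\mathcal H(F\circ\Lambda),\qquad
 \eta(t):=\int_0^t\Big(\frac{|x'|^2}2+\Theta\Big),\qquad X:=(\eta,x).
\]
Then $\|X'\|_\infty+[X']=o(1)$, uniformly in $\Lambda$. So $\Lambda\mapsto t+\eta$
maps this set into itself, and it is continuous. By Schauder's theorem we can fix
$\Lambda$ such that $\Lambda(t)=t+\eta(t)$.

The curve of jets $z(t):=(t,X(t),X'(t))$ satisfies the assumptions of Lemma
\ref{lem:mem}(ii). Let $h^*$ be the function provided by that lemma.

\medskip
\emph{Step 3: the memory.} On a gap of length $\ell$, an interval $I_j$ containing the
midpoint has length at least $c\ell^\beta$. By scaling, the integral of $\Xi$ over the
gap is at least $c\ell^{\beta(2N+6)}\ge c\ell^{2N\beta^2}$. The increment of $h^*$
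across the gap is $O(\ell^{2N\beta^3})$. So for small $T$ it equals the integral of
$b\,\Xi$, for a constant $b\in[-1,1]$ depending on the gap.

Let $h:=h^*$ on $K_T$, and extend $h$ continuously to each gap by $h'=b\,\Xi$. Since
$2N\beta^3\ge2N+6$, we have $|h(t)-h(t_0)|\le C|t-t_0|^{2N+6}$ for all $t_0\in K_T$
and $t\in[0,T]$. Thus $h'=0$ on $K_T$, the function $h$ is of class $C^1$, and
$h(t)=\int_0^tb\,\Xi$. Comparing with the point of $K_T$ nearest to $t$, we also get
\begin{equation}\label{eq:hh}
 |h(t')-h^*(t)|\le C\varrho(t)^{2N+6}\qquad\text{if }|t'-t|\le\varrho(t).
\end{equation}

\medskip
\emph{Step 4: the cells.} The spacing of the knots is $o(\varrho)$, and $\varrho$ is
$\frac1{100}$-Lipschitz. So in each gap we can choose increasing indices
$(j_i)_{i\in\mathbb Z}$ with
\[
 \varrho_{j_i}/20\le\tau_{j_{i+1}}-\tau_{j_i}\le\varrho_{j_i}/10 .
\]
They satisfy $j_i-j_{i-1}\ge c\varrho_{j_i}^{1-\beta}$. We define digits $\omega_j$
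by requiring that $\omega_{j_i},\omega_{j_i-1},\dots,\omega_{j_{i-1}+1}$ be, in this
order, the first digits of the point $(z,h^*)(\tau_{j_i})\in E$. We then let
\[
 w_j:=[\omega_j,\omega_{j-1},\dots]\in E,\qquad
 e_j:=w_{j_i}\quad\text{for }j_i\le j<j_{i+1}.
\]
We have $w_j=\varphi_{\omega_j}(w_{j-1})$ and $e_j\in\{e_{j-1},w_j\}$. As the maps
$\varphi_\omega$ are contractions,
\begin{equation}\label{eq:target}
 |w_{j_i}-(z,h^*)(\tau_{j_i})|\le C\exp(-c\varrho_{j_i}^{1-\beta})
 \le\varrho_{j_i}^{2N+6}.
\end{equation}

Let $\cc_j$ consist of the scale $\varrho_j$, the knots
$\tau_{j-1},\dots,\tau_{j+2}$, the polynomials that agree with $X$ and $h$ on
$[\tau_j,\tau_{j+1}]$, and the points $w_j,e_j$. Conditions (C1) and (C2) hold by
Steps 1 and 2. For $j_i\le j<j_{i+1}$ and $t\in[\tau_j,\tau_{j+1}]$ we have
$d_\alpha(z(\tau_{j_i}),z(t))\le\varrho_{j_i}/5\le\varrho_j/4$. Together with
\eqref{eq:hh} and \eqref{eq:target}, this gives (C3) for small $T$. So $\cc_j$ is a
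cell, and by construction it follows $\cc_{j-1}$. We choose a label
$a_j\in\mathcal A$ that is mapped to $(b,\cc_{j-1},\cc_j)$. Then $I_{a_j}=I_j$.

\medskip
\emph{Step 5: the curve.} For $i=0,1$, let $\mathcal Y^i:=0$ on $K_T$, and on each gap
let
\[
 \mathcal Y^i:=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}A_{I_j}\,(1,a_j).
\]
The intervals in this sum are disjoint. By \eqref{eq:bump}, $\mathcal Y^i$ is of class
$C^{m+1,1}$, and its derivatives up to order $m+1$ vanish on $K_T$. Put
$y^i:=(\mathcal Y^i)^{(m)}$, and let $\gamma_0$ be the lift to $\F_{r,s}$ of the path
$(t,\eta,x,y^0,y^1)$.

The derivative $W$ of $(x,y^0,y^1)$ satisfies $|W|^2=|x'|^2+2\Theta=2\eta'\le1$, so
$\gamma_0$ is tight. Along $\gamma_0$ the observable $Y_j^i$ equals
$(\mathcal Y^i)^{(j)}$, and the memory equals $\int_0^tb\,\Xi=h(t)$. At times in $K_T$
all $Y_j^i$ vanish. In the gaps, (Z1) and (Z2) hold by the choice of the labels.
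Hence $\gamma_0$ lies in $Z$.

On $K_T$ we have $X'=(|x'|^2/2,x')$ and $(z,h)\in E$. So the end-points of $\gamma_0$
are anchored at scale $0$. By Lemma \ref{lem:alg}, Proposition \ref{prop:chain} and
Theorem \ref{thm:crit}, the lift of our path to $G$ is a length minimizer.

Its arclength at time $t$ is $t+\eta(t)=\Lambda(t)$. Therefore, as a function of
arclength, $x$ agrees with $F$ to first order on $\Lambda(K_T)$. We parametrize the
minimizer by arclength, restrict it to $[0,T]$, and dilate it by the factor $1/T$.
This gives a unit speed minimizer $\gamma:[0,1]\to G$ with $\bar\alpha$-H\"older
control. Let
\[
 K:=[0,1]\cap T^{-1}\Lambda(K_T),\qquad\Pi v:=T^{-1}v_x+(v_t+v_\eta)f(0).
\]
On $K$, the function $\Pi\ugamma$ agrees to first order with
$\sigma\mapsto\int_0^\sigma f$. By \eqref{eq:meas} and the bound $\Lambda'\le2$, we
have $\leb([0,1]\setminus K)\le CT^{\beta-1}\le\eps$ for small $T$.
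\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Assouad's embedding theorem \cite{As}, there exist $k=k(\alpha)$ and
$f:[0,1]\to\R^k$ such that $|f(t)-f(t')|$ is comparable to $|t-t'|^\alpha$ for all
$t,t'$. Theorem \ref{thm:lusin} for this $f$ gives \eqref{eq:snow}, which excludes
approximate differentiability at the density points of $K$. For every interval $I$,
\begin{equation}\label{eq:var}
 \Tilt(\gamma;I)^2=\frac1{2\leb(I)^2}\int_I\int_I|u(t)-u(t')|^2\,dt\,dt' .
\end{equation}
This is at most $C\leb(I)^{2\alpha}$. By \eqref{eq:snow} it is at least
$c\leb(I)^{2\alpha}$ when $K$ covers half of $I$. This proves (i).

If a $C^{1,\alpha'}$ curve agrees with $\gamma$ on a set $K'\subseteq K$ of positive
measure, the derivatives agree at the density points of $K'$. Then $u$ is
$\alpha'$-H\"older on the set of these points, which contradicts \eqref{eq:snow}.
This proves (ii).
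\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{thm:lusin} shows that (a) implies (b). Conversely, let $u$ be the
control of a unit speed minimizer $\gamma$ along which the step is at most $s$, with
$s\ge2$. By \cite[Theorem 2]{LZ},
\[
 \|u(\cdot+\tau)-u\|_{L^2}\le C|\tau|^{1/(s-1)}
\]
on each compact subinterval of the interior of the domain, for small $\tau$. Fix
$0<\alpha<1/(s-1)$. By \eqref{eq:var}, the function
\[
 \mathsf M(t)^2:=\sum_{l\ge0}2^{2\alpha l}\,
 \Tilt\big(\gamma;[t-2^{-l},t+2^{-l}]\cap[0,1]\big)^2
\]
is locally integrable on $(0,1)$, hence finite a.e. Comparing the averages of $u$ on
successive intervals, we find
$|u(t)-u(t')|\le C(\mathsf M(t)+\mathsf M(t'))|t-t'|^\alpha$ at all Lebesgue points
$t,t'$. So $u$, and every linear image of $u$, is $\alpha$-H\"older outside a set of
arbitrarily small measure. A H\"older function on a subset of $[0,1]$ extends to a
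H\"older function on $[0,1]$, and (a) follows.
\end{proof}

\begin{remark}\label{rem:exc}
The excess of \cite{MPV} is the least mean square distance of the control from a
linear hyperplane. On the curves of Theorem \ref{thm:main}, the components of $u$ in
the directions $y^0,y^1$ are $O(|t'-t|^{3/2})$ at times $t'$ near any $t\in K$, by
\eqref{eq:bump}. So that excess is $O(\varrho^{3/2})$ on $[t-\varrho,t+\varrho]$,
whatever $\alpha$ is. In \cite{MPV} one passes from a hyperplane to a line by
induction on the rank. These examples show that a rate of decay need not survive
this passage, even almost everywhere.
\end{remark}

\begin{remark}
The preprint \cite{AB} states that minimizers of analytic structures are analytic
outside a countable set. Theorem \ref{thm:main} contradicts that statement. It is
consistent with \cite{Su}: our curves are analytic between consecutive knots, and
these intervals form an open dense set.
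\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} P.~Albano, A.~Bove, \emph{Partial regularity of minimizers for
real-analytic sub-Riemannian metrics}, arXiv:1803.10485.

\bibitem{As} P.~Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc.
Math. France 111 (1983).

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{CLN} N.~Cavallucci, E.~Le Donne, S.~Nicolussi Golo, \emph{Carnot geodesics
with arbitrarily small H\"older exponents}, arXiv:2612.24841.

\bibitem{C+} Y.~Chitour, F.~Jean, R.~Monti, L.~Rifford, L.~Sacchelli, M.~Sigalotti,
A.~Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth},
arXiv:2501.18920.

\bibitem{FS} R.~T.~Farouki, T.~Sakkalis, \emph{Pythagorean hodographs}, IBM J. Res.
Develop. 34 (1990).

\bibitem{FV} P.~Friz, N.~Victoir, \emph{Multidimensional Stochastic Processes as
Rough Paths}, Cambridge University Press, 2010.

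\bibitem{Ha} E.~Hakavuori, \emph{ODE trajectories as abnormal curves in Carnot
groups}, J. Differential Equations 300 (2021).

\bibitem{HL16} E.~Hakavuori, E.~Le Donne, \emph{Non-minimality of corners in
subriemannian geometry}, Invent. Math. 206 (2016).

\bibitem{HL23} E.~Hakavuori, E.~Le Donne, \emph{Blowups and blowdowns of geodesics in
Carnot groups}, J. Differential Geom. 123 (2023).

\bibitem{Hu} J.~E.~Hutchinson, \emph{Fractals and self similarity}, Indiana Univ.
Math. J. 30 (1981).

\bibitem{LL} E.~Le Donne, L.~Lokutsievskiy, \emph{Besov regularity of sub-Riemannian
geodesics}, arXiv:2612.40026.

\bibitem{LS} W.~Liu, H.~J.~Sussmann, \emph{Shortest paths for sub-Riemannian metrics
on rank-two distributions}, Mem. Amer. Math. Soc. 118 (1995).

\bibitem{LZ} L.~Lokutsievskiy, M.~Zelikin, \emph{Derivatives of sub-Riemannian
geodesics are $L_p$-H\"older continuous}, arXiv:2203.04956.

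\bibitem{Me} U.~Menne, \emph{Second order rectifiability of integral varifolds of
locally bounded first variation}, J. Geom. Anal. 23 (2013).

\bibitem{MPV} R.~Monti, A.~Pigati, D.~Vittone, \emph{Existence of tangent lines to
Carnot--Carath\'eodory geodesics}, Calc. Var. Partial Differential Equations 57
(2018).

\bibitem{RSS} T.~Rossi, A.~J.~A.~Schiavoni Piazza, A.~Socionovo, \emph{Interior
singularity and branching of geodesics in real-analytic sub-Riemannian manifolds},
arXiv:2603.23068.

\bibitem{Su} H.~J.~Sussmann, \emph{A regularity theorem for minimizers of
real-analytic subriemannian metrics}, 53rd IEEE Conference on Decision and Control,
2014.

\bibitem{Wh} H.~Whitney, \emph{A function not constant on a connected set of critical
points}, Duke Math. J. 1 (1935).

\end{thebibliography}

\end{document}
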